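\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{\Large\bf Lattice Log-Gases at General $\beta$:\\
Bulk Universality away from Commensurate Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\bf Abstract
\end{center}
\noindent
Particles on an interval of the integer lattice with the repulsion
$\prod|x_j-x_l|^\beta$ are considered for arbitrary $\beta>0$. The end points
of vicious walkers give examples with $\beta=1$ and $2$. Under mild regularity
conditions on the weight and on the limiting density, we show that the
correlation functions at a bulk point converge to a limit which depends on the
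weight only through the local density $\rho$, provided that $\rho$ is
irrational, or that $\rho=p/q$ in lowest terms and $\beta\le 2q^2$. This covers
all densities when $\beta\le8$, and all but finitely many for any $\beta$. The
proof rests on a dichotomy: either the infinite gas has a single tempered Gibbs
state, or all its extremal states are crystals of period $q$. The results persist
under an extra nearest neighbour repulsion, and in that family of models the
constant $8$ at half filling cannot be increased.

\section{Introduction}

In Fisher's model of vicious walkers \cite{Fi}, $N$ walkers start side by side
and make $M$ simultaneous steps without meeting. Their end points occupy $N$ of
$L=M+N$ sites, which we label $1,\dots,L$. The number of walks with given end
points is proportional to the case $\beta=1$ of
\begin{equation}\label{walk}
P_\beta(x_1,\dots,x_N)=\prod_{j=1}^N\frac{1}{[(x_j-1)!\,(L-x_j)!]^{\beta}}
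\prod_{j>l}|x_j-x_l|^\beta .
\end{equation}
For $\beta=2$ this counts rhombus tilings of a hexagon, and for any positive
integer $\beta$ it counts tilings of $\beta$ half hexagons glued along their long
side. Nagao and Forrester \cite{NF} wrote the correlation functions at $\beta=1$
as quaternion determinants. They recovered the Gaussian orthogonal ensemble as
$M\to\infty$ with $N$ fixed, and asked about other limits in $M$ and $N$. When
$M$ and $N$ are comparable the lattice survives in the limit. The question is
then whether the discretized ensembles have a local universality of their own.

On the real line, bulk universality holds for all $\beta$ \cite{BEY}, and the
limit has been studied as a Gibbs state \cite{DHLM,EHL}. On the lattice it is
known at $\beta=2$ through orthogonal polynomials \cite{Jo,BKMM}. There are exact
formulas for special weights at $\beta=1,4$ \cite{Ga,NF,BS}. We know of no
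earlier bulk universality theorem for the lattice interaction $|x_j-x_l|^\beta$
at general $\beta$. The results on global and edge fluctuations in
\cite{BGG,GH,BoGG} concern a different discretization, in which the lattice and
the interaction are deformed so that loop equations hold. For the undeformed gas
an arithmetic obstruction is expected. Numerical work and renormalization
arguments \cite{St,NS,SMP} suggest that it freezes at density $p/q$, the
predicted threshold being $\beta=2q^2$. A related transition is known in the
discrete Gaussian chain \cite{FZ,Gar}.

We treat the probability measures on $N$-element subsets of $\{1,\dots,L\}$
proportional to
\begin{equation}\label{ens}
e^{-\lambda A}\prod_{j=1}^N w(x_j)\prod_{j>l}|x_j-x_l|^\beta,
\qquad w(x)=e^{-\beta LV(x/L)+r_L(x)} .
\end{equation}
Here $A$ is the number of adjacent pairs of occupied sites and $\lambda\ge0$. The
main case is $\lambda=0$. Our first assumption is global.
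\begin{itemize}
\item[(A)] $N=\nu L+O(1)$ with $0<\nu<1$, $|r_L(x)|\le C\log L$, and
$|V(s)-V(t)|\le C|s-t|\log(2/|s-t|)$ on $[0,1]$.
\end{itemize}
The equilibrium density is the unique function $0\le\varrho\le1$ on $[0,1]$, of
integral $\nu$, such that for a suitable constant
\begin{equation}\label{equil}
F(s)=\int\log|s-t|\,\varrho(t)\,dt-V(s)-{\rm const}
\end{equation}
satisfies $F\ge0$ a.e.\ where $\varrho>0$, and $F\le0$ a.e.\ where $\varrho<1$
\cite{DS}. We observe the gas near a site $x_L$, under a second, local
assumption.
\begin{itemize}
\item[(B)] $x_L/L\to s\in(0,1)$, the density $\varrho$ is H\"older continuous
near $s$, and $0<\varrho(s)<1$. The oscillation of $r_L$ on
$|x-x_L|\le2\sqrt L$ tends to zero.
\end{itemize}
Analyticity and convexity of $V$ are not required, and there may be any number
of bands. Let $q(\rho)$ be the denominator of $\rho$ in lowest terms, with
$q(\rho)=\infty$ for irrational $\rho$.

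\begin{theorem}\label{T1}
Let $\lambda\ge0$, $0<\rho<1$ and $0<\beta\le2q(\rho)^2$. There is a translation
invariant, mixing probability measure $\mu_{\beta,\lambda,\rho}$ on
configurations $\eta\in\{0,1\}^\Z$ with the following property. For every
ensemble \eqref{ens} satisfying {\rm(A)} and {\rm(B)} with $\varrho(s)=\rho$, and
all integers $y_1,\dots,y_k$,
\begin{equation}
\lim_{L\to\infty}\Prob(x_L+y_1,\dots,x_L+y_k\ \text{are occupied})
=\mu_{\beta,\lambda,\rho}(\eta_{y_1}=\dots=\eta_{y_k}=1).
\end{equation}
\end{theorem}

No average over $x_L$ is taken. For \eqref{walk}, Stirling's formula gives
$V(s)=s\log s+(1-s)\log(1-s)$ and the conditions on $r_L$. The equilibrium
density is that of the hexagon \cite{CLP,Jo},
\begin{equation}\label{hex}
\varrho(s)=\frac2\pi\arccos\frac{1-\nu}{2\sqrt{s(1-s)}}
\quad\text{on the band }\ 4s(1-s)>(1-\nu)^2,
\end{equation}
and it takes each positive value at most twice.

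\begin{corollary}
Let $N=\nu L+O(1)$ with $0<\nu<1$. The correlation functions of \eqref{walk}
converge to those of $\mu_{\beta,0,\varrho(s)}$ at every point $s$ of the band if
$\beta\le8$, and at all but finitely many points of the band for any $\beta>0$.
\end{corollary}

Theorem \ref{T1} comes from a statement about the infinite gas which holds
without restriction on $\beta$. Gibbs states of density $\rho$, including a
growth condition, are defined in \S2.

\begin{theorem}\label{T2}
Let $\beta>0$, $\lambda\ge0$ and $0<\rho<1$. Gibbs states of density $\rho$
exist, and exactly one of the following holds.
\begin{itemize}
\item[{\rm(F)}] There is only one Gibbs state. It is translation invariant and
mixing, and the variance of the number of particles in an interval tends to
infinity with the length.
\item[{\rm(C)}] The density is rational and $\beta>2q(\rho)^2$. Every extremal
Gibbs state has smallest period exactly $q(\rho)$, and its number variance is
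bounded over all intervals.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Let $\rho=1/2$. Alternative {\rm(C)} holds if $\lambda=0$ and $\beta$ is large
enough. It also holds for each $\beta>8$ if $\lambda$ is large enough.
\end{theorem}

Thus at half filling the Gibbs state is unique for all $\lambda\ge0$ if and only
if $\beta\le8$.

The proof adapts several known ideas. Cluster swapping, and its use to prove
uniqueness of rough phases, are due to Sheffield \cite{Sh}. We combine it with a
counting argument of Aizenman, Kesten and Newman \cite{AKN}. The comparison of a
state with its translates is a thermal version of the non-crossing property in
\cite{AD}, proved by a bounded entropy argument in the spirit of \cite{BLP}. The
constant $2q^2$ comes from the energy--entropy argument of Thouless
\cite{Th,AN}, applied to defects of charge $1/q$.

Gibbs states and two ways of comparing them are set up in \S2. Theorems
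\ref{T2} and \ref{T3} are proved in \S3, apart from existence. In \S4 we prove a
local law down to the lattice scale, which gives existence and Theorem \ref{T1}.

\section{Gibbs States}

\subsection{Definition and Limits}

A configuration $\eta\in\{0,1\}^\Z$ is encoded by its counting function
$n:\Z\to\Z$, with $n_x-n_{x-1}=\eta_x$. It is defined up to an additive integer.
The translation is $(\tau n)_x=n_{x+1}$. Put
\begin{equation}
h_x=n_x-\rho x,\qquad B_x=\sup_{z\ne x}\frac{|h_z-h_x|}{|z-x|^{1/5}} .
\end{equation}
We call $\eta$ \emph{tempered} if $\liminf_{R\to\infty}(B_R+B_{-R})<\infty$. Since
$B_{x\pm1}\le2B_x+1$, all $B_x$ are then finite, and the property is preserved by
translations and by local changes. For a finite set $\Lambda$ define
\begin{equation}
H_\Lambda(h)=\frac12\sum_{\substack{x<y\\ \{x,y\}\cap\Lambda\ne\emptyset}}
J(y-x)(h_x-h_y)^2,
\end{equation}
where $J(0)=J(\pm1)=0$ and
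\begin{equation}
J(r)=-\beta\log(1-r^{-2})+\lambda\delta_{|r|,2},\qquad |r|\ge2 .
\end{equation}
For $|r|\ge2$ we have $J(r)\ge\beta r^{-2}$ and $J(r)=\beta r^{-2}+O(r^{-4})$. We
shall see in \S4 that $H$ is the interaction in \eqref{ens} after summation by
parts.

Let $\gamma_\Lambda^\omega$ be the probability measure proportional to
$e^{-H_\Lambda(h)}$ on the counting functions equal to $\omega$ outside
$\Lambda$. If $\Lambda=(a,b)$ is an interval of integers, we also allow $\omega$
to take real values outside $[a,b]$. The increments are then constrained only in
$[a,b]$. A \emph{Gibbs state of density $\rho$} is a probability measure on
tempered configurations which is preserved when $n$ is resampled from
$\gamma_\Lambda^n$, for every finite $\Lambda$.

The kernels $\gamma_\Lambda$ form a specification for the $\sigma$-fields
${\cal F}_\Lambda$ generated by $n_x-n_y$ with $x,y\notin\Lambda$. We use the
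following general facts \cite{Pr}. Every Gibbs state is a mixture of extremal
ones, and distinct extremal states are mutually singular. An extremal state
$\mu$ is trivial on $\bigcap_\Lambda{\cal F}_\Lambda$. Along any fixed sequence
$\Lambda\uparrow\Z$ it satisfies $\gamma_\Lambda^\omega\to\mu$ for $\mu$-almost
every $\omega$.

\begin{lemma}\label{Llim}
Consider a sequence of random configurations $\eta^{(i)}$, and real sequences
$h^{(i)}$ with increments $\eta^{(i)}_x-\rho^{(i)}_x$, where the numbers
$\rho^{(i)}_x$ tend to $\rho$ for each $x$. Suppose that
\begin{equation}\label{tight}
\lim_{K\to\infty}\sup_x\limsup_i\Prob\big(B_x(h^{(i)})>K\big)=0 .
\end{equation}
Suppose also that for each finite $\Lambda$ the conditional law given
${\cal F}_\Lambda$ is proportional to $\exp(-H_\Lambda(h^{(i)})+o(1))$, with a
uniform error. Then every weak limit point is a Gibbs state of density $\rho$.
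\end{lemma}

\begin{proof}
Each $B_x$ is a supremum of local functions, so in the limit the $B_x$ are tight
uniformly in $x$. Temperedness follows from Fatou's lemma. As $n$ varies in
$\Lambda$, the terms of $H_\Lambda$ involving a site outside $[-K,K]$ vary by at
most $C_\Lambda(1+B_0)K^{-4/5}$. Hence the conditional probabilities are
approximated in mean by the same bounded local functions, both for large $i$ and
in the limit. The resampling identity therefore passes to the limit.
\end{proof}

By Markov's inequality and a sum over $z$, condition \eqref{tight} holds whenever
$\E|h_x-h_z|^{10}$ is bounded uniformly in $x$, $z$ and $i$.

\subsection{Monotonicity and Cluster Swapping}

\begin{lemma}\label{Lmon}
Let $\Lambda$ be an interval and $m$ a nonnegative integer. If
$\omega\le\omega'\le\omega+m$ outside $\Lambda$, then $\gamma_\Lambda^\omega$ and
$\gamma_\Lambda^{\omega'}$ can be coupled so that $n\le n'\le n+m$.
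\end{lemma}

\begin{proof}
Given the other values, $n_x$ lies between $\max(n_{x-1},n_{x+1}-1)$ and
$\min(n_{x-1}+1,n_{x+1})$, so it has at most two possible values. Both bounds are
nondecreasing in the other values. So is the ratio of the weights of $k+1$ and
$k$, because $J\ge0$. Thus the single-site heat bath chain, run with common
random numbers, preserves order. It also commutes with adding an integer, and it
is irreducible. Start from the lowest admissible functions and let time tend to
infinity.
\end{proof}

Now let $n,n'$ be independent with laws $\gamma_\Lambda^\omega$ and
$\gamma_\Lambda^{\omega'}$, and suppose that $d=n-n'$ is integer valued
everywhere. Attach independent uniform variables $\Theta_{xy}\in[0,1]$ to the
pairs of sites. For $k\in\Z$, call $\{x,y\}$ \emph{open at level $k$} if $d_x-k$
and $d_y-k$ are nonzero and of the same sign, and if either $|x-y|=1$ or
\begin{equation}
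\Theta_{xy}\le p_{xy}=1-\exp\big(-J(x-y)\,|d_x-k|\,|d_y-k|\big).
\end{equation}
The open pairs divide $\{x:d_x\ne k\}$ into \emph{clusters}, each with a sign.
Reversing the sign of a cluster means exchanging $n$ and $n'+k$ on it. We write
$x\leftrightarrow\Lambda^c$ if $x$ lies in a cluster not contained in $\Lambda$.

\begin{lemma}\label{Lswap}
Given $n+n'$ and $|d-k|$, the signs of $d-k$ in $\Lambda$ form a ferromagnetic
Ising model, and the open pairs meeting $\Lambda$ are its random cluster
representation. Given the open pairs as well, the clusters contained in
$\Lambda$ have independent uniform signs.
\end{lemma}

\begin{proof}
We have $H_\Lambda(h)+H_\Lambda(h')=\frac12H_\Lambda(h+h')+\frac12H_\Lambda(d-k)$.
So the signs $\sigma$ have weight
$\exp(\frac12\sum_{x<y}J(x-y)|d_x-k||d_y-k|\sigma_x\sigma_y)$. The function $d$
changes by at most one at each step. Hence a choice of signs gives two counting
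functions exactly when it is constant on each run of sites with $d\ne k$. This is
an infinite nearest neighbour coupling. The assertions are now those of the
Edwards--Sokal coupling \cite{ES}.
\end{proof}

Reverse all clusters that meet a set $W\subset\Lambda$, whenever they are all
contained in $\Lambda$. This preserves the law, so
\begin{equation}\label{TV}
d_{\rm TV}\big(n|_W,\,(n'+k)|_W\big)\le\sum_{x\in W}\Prob(x\leftrightarrow\Lambda^c).
\end{equation}
If moreover $d\ge k$ outside $\Lambda$, then
\begin{equation}\label{conn}
\Prob(x\leftrightarrow\Lambda^c)=\Prob(d_x>k)-\Prob(d_x<k).
\end{equation}

\begin{lemma}\label{Llc}
For an interval $\Lambda$, the sequence $p_k=\gamma_\Lambda^\omega(n_x=k)$ is
log-concave. If its maximum is $p_{k_0}=\alpha$, then
$\gamma_\Lambda^\omega(|n_x-k_0|\ge t)\le Ce^{-c\alpha t}$ with absolute
constants.
\end{lemma}

\begin{proof}
Take $\omega'=\omega-1$ and level $0$. Clusters leaving $\Lambda$ are positive, so
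\[
\Prob(n_x=k,\ n'_x=k-1)\ge\Prob(n_x=k-1,\ n'_x=k).
\]
This reads $p_k^2\ge p_{k-1}p_{k+1}$, and the support is an interval. For
$m=\lceil2/\alpha\rceil$, unimodality gives $p_{k_0\pm m}\le1/m\le\alpha/2$.
Hence $p_{k_0\pm t}\le\alpha2^{-\lfloor t/m\rfloor}$.
\end{proof}

\section{Classification of the Gibbs States}

Let $\mu$ be an extremal Gibbs state, put $\Lambda_R=(-R,R)$, and define
\begin{equation}
\alpha_R(x;\omega)=\max_k\gamma_{\Lambda_R}^\omega(n_x=k).
\end{equation}
By consistency of the kernels this is a bounded reversed submartingale in $R$.
It converges almost surely to a constant $\alpha(x)$. Its expectation decreases
as the volume grows, so every exhaustion of $\Z$ gives the same constant. Also
$\alpha(x\pm1)\ge\alpha(x)/2$. Hence the $\alpha(x)$ are all zero or all
positive. We write $\alpha=\alpha(0)$. Since $R\notin\Lambda_R$,
\begin{equation}\label{anti}
\max_k\mu(n_R-n_0=k)\le\E\,\alpha_R(0;\cdot).
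\end{equation}

\subsection{The Case $\alpha=0$}

\begin{proposition}\label{Pinv}
If $\alpha=0$, then $\mu$ is translation invariant.
\end{proposition}

\begin{proof}
For every $\omega$ we have $\omega\le\tau\omega\le\omega+1$. In $\Lambda_R$ take
$n$ with boundary values $\tau\omega$ and $n'$ with boundary values $\omega$. At
level $1$ all clusters leaving $\Lambda_R$ are negative, so
$\Prob(d_x>1)\le\Prob(d_x<1)$. At level $0$, \eqref{conn} then gives
\[
\Prob(x\leftrightarrow\Lambda_R^c)\le\Prob(d_x\in\{0,1\})\le2\alpha_R(x;\omega).
\]
Insert this in \eqref{TV}, average over $\omega$, and let $R\to\infty$. The
result is $\tau\mu=\mu$.
\end{proof}

\begin{proposition}\label{Puniq}
If $\alpha=0$, then every translation invariant Gibbs state $\mu'$ of density
$\rho$ equals $\mu$.
\end{proposition}

\begin{proof}
Take independent samples $n,n'$ of $\mu,\mu'$, and form the clusters at all
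levels on $\Z$. The triple $(\eta,\eta',\Theta)$ is stationary. By temperedness,
each site almost surely belongs to finitely many open pairs at each level.

\emph{Step 1: no level has infinite clusters of both signs.}
Fix $m\ge2$. Call $\{x,x+m\}$ a contact if, at some level, its two sites lie in
infinite clusters of opposite signs. By stationarity it is enough to show that
the number of contacts in $\Lambda=\Lambda_R$ is $o(R)$ in probability.

Normalize so that $n_R=n'_R=0$. Outside an event whose probability tends to zero
as $K\to\infty$, uniformly in $R$, we have $|d_x|\le K(R+|x|)^{1/5}$ for all $x$.
Contacts in $\Lambda$ can then occur only at levels $|k|\le K(2R)^{1/5}$, and at
these levels
\begin{equation}\label{dk}
|d_x-k|\le3K(R+|x|)^{1/5}\quad\text{for all }x .
\end{equation}
Fix $k$. Condition on both functions outside $\Lambda$, on $n+n'$, and on values
of $|d-k|$ satisfying \eqref{dk}. We may assume that $d_z=k$ for some
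$z\in\Lambda$, since otherwise the sign is constant on $\Lambda$.

Let $\partial^\pm$ be the sets of sites outside $\Lambda$ with sign $\pm$. Let
$C(S)$ be the set of sites joined to $S$ by open pairs meeting $\Lambda$, and put
$C^\pm=C(\partial^\pm)$. Let $N_k$ count the pairs $\{x,x+m\}\subset\Lambda$ with
one site in $C^+$ and the other in $C^-$. It bounds the number of contacts at
level $k$.

Let $\phi$ be the law of the open pairs when all signs outside $\Lambda$ are
replaced by $+$. Their true law is $\phi$ conditioned on
$D=\{C^+\cap C^-=\emptyset\}$. The event $D$ occurs if every pair of length at
least two which leaves $\Lambda$ or straddles $z$ is closed. By \eqref{dk},
\begin{equation}\label{phiD}
\phi(D)\ge\exp(-CK^2R^{2/5}\log R).
\end{equation}

Under $\phi$, given the Ising spins, pairs are open independently. The
probability $p'_e$ of a pair $e$ is $p_e$ if its spins agree and zero otherwise.
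For a set $S$ of sites outside $\Lambda$, let
\[
X(S)=\sum_e\big(p'_e-{\bf1}\{e\text{ is open}\}\big),
\]
where $e$ runs over the pairs of length $m$ in $\Lambda$ that meet $C(S)$. Reveal
all other pairs first, and then explore $C(S)$ one pair at a time. This exhibits
$X(S)$ as a martingale with at most $2R$ increments, each bounded by one. Azuma's
inequality gives $\phi(|X(S)|\ge t)\le2e^{-t^2/4R}$.

On $D$, a pair meeting both $C^+$ and $C^-$ is closed, and both its spins are
$+$. Therefore
\[
X(\partial^+)+X(\partial^-)-X(\partial^+\cup\partial^-)\ge(1-e^{-J(m)})N_k .
\]
It follows that $\phi(D,\ N_k\ge R^{3/4})\le6e^{-c\sqrt R}$. By \eqref{phiD} and a
union bound, with probability tending to one there are at most $R^{3/4}$ contacts
at each of the $O(KR^{1/5})$ levels. Their total is $o(R)$.

\emph{Step 2: there are no infinite clusters.}
Fix $j\ge1$. Condition on both functions outside $\Lambda_R$, and on the
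$\Theta_{xy}$ with $x,y\notin\Lambda_R$. Let $a_k$ be the conditional probability
that $d_0=k+j$ and $0\leftrightarrow\Lambda_R^c$ at level $k$. Define $b_k$ in the
same way with $d_0=k-j$. By Lemma \ref{Lswap},
\[
a_k-b_k=\pi_{k+j}-\pi_{k-j},
\]
where $\pi$ is the conditional law of $d_0$. The law of $n_0$ is unimodal by
Lemma \ref{Llc}, and $\pi$ is its convolution with a probability measure. Hence
$\sum_k|a_k-b_k|\le4j\,\alpha_R(0;n)$.

Let $a_k^\infty$ and $b_k^\infty$ be the same probabilities with the cluster of
$0$ required to be infinite. The existence of an infinite cluster of a given sign
at level $k$ is determined by the conditioning, since all degrees are finite. By
Step 1, one of $a_k^\infty,b_k^\infty$ vanishes for each $k$. Thus
\[
\E\sum_ka_k\le4j\,\E\,\alpha_R(0;\cdot)
+\E\sum_k(a_k-a_k^\infty)+\E\sum_k(b_k-b_k^\infty).
\]
The last two terms are the probabilities that the cluster of $0$ at level
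$d_0\mp j$ is finite but leaves $\Lambda_R$. So the right side tends to zero. The
left side bounds the probability that the cluster of $0$ at level $d_0-j$ is
infinite. The same argument applies at level $d_0+j$, and stationarity gives the
claim at all sites.

\emph{Step 3.} Normalize so that $n_0=n'_0=0$. Apply \eqref{TV} at level $0$ in
the set $\Lambda_R\setminus\{0\}$, and average over the boundary values. By Step
2 the right side tends to zero as $R\to\infty$. Hence $\mu=\mu'$.
\end{proof}

\subsection{The Case $\alpha>0$}

Here we show that pinning at one site forces uniform pinning at all sites.

\begin{proposition}\label{Ppin}
If $\alpha>0$, then $\sup_{x,z}\E_\mu|h_x-h_z|^{10}<\infty$. Moreover
$\tau^y\mu=\mu$ whenever $\rho y$ is an integer.
\end{proposition}

\begin{proof}
Fix $y\ge1$ and write $\rho y=k+c$ with $k\in\Z$ and $0\le c<1$. Take a
$\mu$-typical $\omega$, and put $g_x=\omega_x-\rho x$ and
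$\tilde\omega=\tau^y\omega-k$. Then
\[
\tilde\omega_x-\omega_x=c+g_{x+y}-g_x .
\]
This sequence is integer valued and has steps of size at most one.

Choose $R\to\infty$ along a sequence on which $B_{\pm R}$ stay bounded. For a
large fixed $K$, the averages of $\tilde\omega-\omega$ over $[\pm R,\pm R+K]$ lie
in $(-1,1)$. So $\tilde\omega-\omega$ has a zero in each of these intervals.
Passing to a subsequence, we obtain zeros $a=-R+i$ and $b=R+i'$ with $i,i'$ fixed
and $B_a,B_b$ bounded. Put $\Lambda=(a,b)$. There are only countably many choices
of $(i,i')$, so for typical $\omega$ we have $\gamma_\Lambda^\omega\to\mu$ and
$\gamma_\Lambda^{\tilde\omega}\to\tau^y\mu$.

Let $\omega^*$ equal $\omega$ at $a$ and $b$, and $\omega+c$ outside $[a,b]$. The
measures $\gamma_\Lambda^{\tilde\omega}$ and $\gamma_\Lambda^{\omega^*}$ have the
same support. Their ratio is proportional to
$\exp(\sum_{x\in\Lambda}\varphi_xn_x)$, where
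\[
\varphi_x=\sum_{z\notin[a,b]}J(x-z)(g_{z+y}-g_z).
\]
The part of this sum with $z>b$ equals
\[
\sum_{z>b+y}[J(z-y-x)-J(z-x)](g_z-g_b)-\sum_{b<z\le b+y}J(z-x)(g_z-g_b),
\]
which is $O((b-x)^{-9/5})$. The part with $z<a$ is similar. Hence
$\sum_x|\varphi_x|$ is bounded independently of $R$.

Since $|\tilde\omega-\omega^*|\le y$, Lemma \ref{Lmon} shows that the means of
$n_x$ under the two measures differ by at most $y$. The sum of their two relative
entropies is the sum of $\varphi_x$ times these differences, so it is bounded.
Two laws with relative entropy $S$ can be coupled to agree with probability at
least $\frac12e^{-S}$ (the Bretagnolle--Huber inequality). We combine such a
coupling with Lemma \ref{Lmon} for $\omega\le\omega^*\le\omega+1$. This couples
$n\sim\gamma_\Lambda^\omega$ and $\tilde n\sim\gamma_\Lambda^{\tilde\omega}$ so
that
\begin{equation}\label{nocross}
\Prob(n\le\tilde n\le n+1\ \text{in }\Lambda)\ge\delta,
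\end{equation}
where $\delta>0$ does not depend on $R$. If $c=0$ then $\omega^*=\omega$, and we
even have $\tilde n=n$ in $\Lambda$ with probability at least $\delta$. In that
case $\mu$ and $\tau^y\mu$ are not mutually singular, so they are equal.

The constant $\delta$ depends on $y$, but this dependence can be removed. A weak
limit of \eqref{nocross} is a coupling of $\mu$ and $\tau^y\mu$ in which, with
positive probability, $\tilde n-n$ has oscillation at most one on all of $\Z$. So
there exist $\zeta\le\tilde\zeta\le\zeta+1$ which are typical for the two states:
\[
\gamma_{\Lambda_R}^\zeta\to\mu,\quad\alpha_R(0;\zeta)\to\alpha(0),\qquad
\gamma_{\Lambda_R}^{\tilde\zeta}\to\tau^y\mu,\quad
\alpha_R(0;\tilde\zeta)\to\alpha(y).
\]
Apply Lemma \ref{Lmon} to this pair, and write $m(x)=\E_\mu(n_x-n_0)$. We obtain
\begin{equation}\label{unif}
\tfrac12\alpha(0)\le\alpha(y)\le2\alpha(0),\qquad|m(x+y)-m(x)-m(y)|\le1 .
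\end{equation}
Since $m(x)/x\to\rho$, iterating the second inequality gives
$|m(y)-\rho y|\le1$. The same results hold for every translate of $\mu$. Hence
$\alpha(x)\ge\alpha/2$ and $|\E_\mu(h_x-h_z)|\le1$ for all $x,z$.

By Lemma \ref{Llc}, for large $R$ the tenth central moment of $n_x-n_z$ under
$\gamma_{\Lambda_R}^\omega$ is bounded by a constant depending only on $\alpha$.
Letting $R\to\infty$ completes the proof.
\end{proof}

\subsection{Defects of Fractional Charge}

\begin{proposition}\label{Pth}
Suppose that a translation invariant Gibbs state $\bar\mu$ of density $\rho$
satisfies $\sup_x\E(h_x-h_0)^2<\infty$. Then $\rho$ is rational and
$\beta>2q(\rho)^2$.
\end{proposition}

\begin{proof}
Let $j\ge1$ and $k$ be integers with $c=k-\rho j\in(0,1)$. We show that
$\beta c^2>2$. This suffices, since we can take $c=1/q$ when $\rho=p/q$, and $c$
arbitrarily small when $\rho$ is irrational.

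A stationary sequence whose partial sums are bounded in $L^2$ is an $L^2$
coboundary (see \cite{AGL}). So we may add a random real constant to $h$ to make
it stationary and square integrable. By the ergodic theorem we may also arrange
that its Ces\`aro means tend to zero in both directions.

For $x<0<y$ put $I=(x,y]$ and
\[
Y_{xy}=\sum_{z\in I,\ z'\notin I}J(z-z')(h_z-h_{z'}).
\]
This is a linear form in $h$. The Fourier transform of its coefficients is that
of ${\bf1}_I$ multiplied by $\sum_{r\ge1}2J(r)(1-\cos r\theta)=O(|\theta|)$. The
product is bounded uniformly in $I$. By the spectral theorem,
$\E Y_{xy}^2\le C\,\E h_0^2$.

Call a site $x$ good if $B_x\le K$ and, for all $t\ge1$,
\begin{equation}\label{good}
\Big|\sum_{x<z\le x+t}h_z\Big|\le\frac{ct}4+K,\qquad
\Big|\sum_{x-t<z\le x}h_z\Big|\le\frac{ct}4+K .
\end{equation}
The probability of this tends to one as $K\to\infty$. The sequence
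$n_{y+j}-n_y$ has steps of size at most one and Ces\`aro mean in $(k-1,k)$. So it
takes the value $k$, and by stationarity it does so at any given $y$ with a fixed
positive probability. Let $E_{xy}$ be the event that $x$ and $y$ are good,
$|Y_{xy}|\le K$, and $n_{y+j}-n_y=k$. We fix $K$ so large that
$\bar\mu(E_{xy})\ge\delta>0$ for all $x<0<y$.

Let $T_{xy}$ be the bijection which cuts the word
$\eta_{y+1}\cdots\eta_{y+j}$ out of $\eta$ and reinserts it after $\eta_x$. On
$E_{xy}$ the new function $h'$ satisfies
\begin{equation}\label{move}
h'_z=h_z\quad(z\le x\text{ or }z\ge y+j),\qquad h'_{z+j}=h_z+c\quad(z\in I).
\end{equation}

We first estimate the change of energy. Replacing $h$ by $h+c{\bf1}_I$ changes it
by
\[
c^2\sum_{r\ge1}J(r)\min(r,y-x)+cY_{xy}=\beta c^2\log(y-x)+O(1).
\]
To reach $h'$ we must still delete the sites $(y,y+j]$, translate $I$ by $j$, and
insert $j$ sites after $x$. As $B_x,B_y\le K$, pairs containing a deleted or
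inserted site contribute $O(\sum_rr^{-2}r^{2/5})=O(1)$. Any other pair whose
length $r$ changes must straddle $x$ or $y$. There are $O(r)$ such pairs, their
couplings change by $O(r^{-3})$, and their squared differences are $O(r^{2/5})$.
They also contribute $O(1)$. The Gibbs property now gives
\begin{equation}\label{lower}
\bar\mu(T_{xy}E_{xy})\ge\delta'\,(y-x)^{-\beta c^2}.
\end{equation}

Next we show that a configuration belongs to a bounded number of the sets
$T_{xy}E_{xy}$. It determines $h'$, whose additive constant is fixed by the
vanishing of the Ces\`aro mean. Suppose that it arises from both $(x,y)$ and
$(x',y')$, with $t=x'-x-j>0$. By \eqref{good} and \eqref{move}, the sum of $h'$
over $(x+j,x']$ is at least $3ct/4-K$ according to the first representation. It
is at most $ct/4+K$ according to the second. Hence $t\le4K/c$. If $y<y'$, summing
over $(y+j,y'+j]$ bounds $y'-y$ in the same way.

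Summing \eqref{lower}, we find $\sum_{x<0<y}(y-x)^{-\beta c^2}<\infty$. This
means that $\beta c^2>2$.
\end{proof}

\subsection{The Two Phases}

\begin{proof}[Proof of Theorem \ref{T2}]
Existence is shown in \S4. Suppose first that every extremal state has
$\alpha=0$. By Propositions \ref{Pinv} and \ref{Puniq} they all coincide and are
translation invariant. Triviality of the tail gives mixing, and \eqref{anti}
shows that the number variance diverges. This is (F).

Suppose instead that some extremal state has $\alpha>0$. By Proposition
\ref{Ppin} and Lemma \ref{Llim}, a limit point $\bar\mu$ of the averages of its
translates is a translation invariant Gibbs state with
$\sup_x\E(h_x-h_0)^2<\infty$. Proposition \ref{Pth} gives $\rho=p/q$ and
$\beta>2q^2$. An extremal state with $\alpha=0$ would equal $\bar\mu$ by
Proposition \ref{Puniq}, contradicting \eqref{anti}. So Proposition \ref{Ppin}
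applies to every extremal state $\mu$. It gives bounded number variance and
$\tau^q\mu=\mu$.

It remains to exclude a smaller period, for which we follow \cite{AGL}. If
$\tau^y\mu=\mu$, then $n_y-n_0-\rho y=f\circ\tau^y-f$ for some $f\in L^2$. So
$e^{2\pi if}$ is an eigenfunction of $\tau^y$ with eigenvalue
$e^{-2\pi i\rho y}$. As $\mu$ has trivial tail, $\tau^y$ is mixing, and therefore
$\rho y\in\Z$. This is (C).
\end{proof}

For Theorem \ref{T3} we use two results on the Ising chain with weight
$\exp(\sum_{i<l}K_{l-i}\sigma_i\sigma_l)$ and $K_r\ge\kappa r^{-2}$. Its
spontaneous magnetization $m^*$ is positive if $\kappa$ is large enough
\cite{FS}. It is also positive for each $\kappa>1/2$ if $K_1$ is large enough
\cite{IN}. The reduction to the Ising model by reflecting heights is a standard
device; see for example \cite{LO}.

\begin{proof}[Proof of Theorem \ref{T3}]
Take $\Lambda=(-2R,2R)$ with $h=0$ outside. In $[-2R,2R]$ the increments of $h$
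are $\pm1/2$, and $h_x\in\Z$ for even $x$. Write $h_x+\frac12=\sigma_xa_x$ with
$a_x\ge0$. Given $a$, the signs on $\{a>0\}$ form an Ising model with $+$ boundary
values. Its couplings are $J(x-y)a_xa_y$, together with infinite couplings
between neighbours.

At even sites $a_x\ge1/2$. By Griffiths' inequality we may delete all couplings
that involve odd sites, and lower the others to
\[
K_r=\tfrac14J(2r)\ge\frac{\beta}{16r^2}+\frac\lambda4\,\delta_{r,1}.
\]
In both cases of the theorem it follows that $\E\sigma_x\ge m^*>0$ for even $x$.
The symmetry $h\mapsto-h$ gives $\E\sigma_x=\Prob(h_x=0)$. By Lemma \ref{Llc}, the
$h_x$ have exponential tails uniformly in $x$ and $R$. Lemma \ref{Llim} then
yields a Gibbs state with bounded number variance, which excludes (F).
\end{proof}

\section{Bulk Limit}

We return to the finite ensembles and prove the following for all $\beta>0$.

\begin{proposition}\label{Pbulk}
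Under {\rm(A)} and {\rm(B)}, every limit point of the configuration seen from
$x_L$ is a Gibbs state of density $\rho=\varrho(s)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a neutralizing background.}
Start from the numbers $\int_{x-1}^x\varrho(t/L)\,dt$. Spread the missing mass
$N-\nu L$ uniformly over $|x-sL|\le\delta L$, with $\delta$ small, and call the
result $\rho_x$. For large $L$ we have $0\le\rho_x\le1$ and $\sum_x\rho_x=N$.
Outside $\{1,\dots,L\}$ set $\eta_x=\rho_x=0$. Put $\xi_x=\eta_x-\rho_x$ and
$h_x=\sum_{y\le x}\xi_y$. Up to a constant, the logarithm of \eqref{ens} is
\begin{equation}\label{logw}
\frac\beta2\sum_{x\ne y}\xi_x\xi_y\log|x-y|-\lambda\sum_x\eta_x\eta_{x+1}
+\sum_x\Phi(x)\eta_x ,
\end{equation}
where $\Phi(x)=\log w(x)+\beta\sum_{y\ne x}\rho_y\log|x-y|-{\rm const}$. We choose
the constant so that $\Phi(x_L)=0$.

Replacing the sum in $\Phi$ by the integral in \eqref{equil} produces the error
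$\int\kappa(t)\varrho((x+t)/L)\,dt$. Here
$\kappa(t)=\log|\lceil t\rceil|-\log|t|$, with $\log0$ read as $0$. The function
$\kappa$ is locally integrable, and for large $|t|$ it satisfies
$\kappa(t)=O(1/|t|)$ and $\kappa(t+1)-\kappa(t)=O(t^{-2})$. So the error is
$O(\log L)$. Split $\varrho$ into a H\"older continuous part and a part vanishing
near $s$. This shows that the error varies by $o(1)$ on $|x-x_L|\le2\sqrt L$. The
potential of the added mass has the same two properties. Hence
\begin{equation}\label{Phi}
\Phi(x)=\beta LF(x/L)+O(\log L),\qquad
\Phi(x)=o(1)\quad\text{for }|x-x_L|\le2\sqrt L .
\end{equation}

Move the origin to a site at a fixed distance from $x_L$. Let $r$ be a large
integer, kept fixed as $L\to\infty$, and write $\ell(z)=\log(r+|z|)$. The
constants below do not depend on $r$ or on the choice of origin. The function $F$
has the modulus of continuity in (A). So \eqref{Phi} and the sign conditions on
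$F$ give
\begin{equation}\label{sign}
\Phi(x)\le C\ell(x)\ \text{ if }\rho_x<1,\qquad
\Phi(y)\ge-C\ell(y)\ \text{ if }\rho_y>0 .
\end{equation}

\emph{Step 2: moving one particle.}
Put $\xi(t)=\xi_x$ on the cell $|t-x|<1/2$, and
\[
u(z)=\int\log|z-t|\,\xi(t)\,dt,\qquad z\in\mathbb C .
\]
At a site $x$ we have $u(x)=\sum_{y\ne x}\xi_y\log|x-y|+O(1)$. Moving a particle
from $x$ to a vacant site $y$ therefore changes \eqref{logw} by
\[
\beta\big[u(y)-u(x)-\log|x-y|\big]+\Phi(y)-\Phi(x)+O(1).
\]
For given $x,y$ the move is injective. So the probability that it is possible
and multiplies the weight by more than $(r+|x|)^2(r+|y|)^2$ is at most the
reciprocal of this number. We sum over $x,y$ and use \eqref{sign}. With
probability at least $1-C/r^2$,
\begin{equation}\label{pair}
u(y)-u(x)\le C\big(\ell(x)+\ell(y)\big)
\end{equation}
for all occupied $x$ with $\rho_x<1$ and all vacant $y$ with $\rho_y>0$. We now
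work on this event.

\emph{Step 3: the maximum principle.}
Let $U$ be the logarithmic potential of a unit charge spread uniformly over
$|t|<r+1/2$, so that $U=\ell+O(1)$. Let $K$ be a large constant. Take $r$ so large
that $K/(2r+1)<\frac12\min(\rho,1-\rho)$ and $\ell/2\le U\le2\ell$.

The function $u-KU$ is continuous and tends to $-\infty$ at infinity. It is
subharmonic off the closed cells on which its charge density is negative. So its
maximum is attained on such a cell. The centre $y$ of this cell is vacant and has
$\rho_y>0$.

On a real interval of length two, the potential of a bounded charge density
differs from an affine function by $O(1)$. On the interval centred at the maximum
point, that affine function must have slope $O(1)$. Hence the maximum exceeds the
value at $y$ by $O(1)$. In the same way, the minimum of $u+KU$ is within $O(1)$ of
its value at an occupied site $x$ with $\rho_x<1$. By \eqref{pair},
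\[
\max(u-KU)-\min(u+KU)\le(C-K/2)\big(\ell(x)+\ell(y)\big)\le0
\]
once $K\ge2C$. Consequently
\begin{equation}\label{osc}
|u(z)-u(z')|\le2K\big(\ell(z)+\ell(z')\big),\qquad z,z'\in\mathbb C .
\end{equation}

The gradient estimate for harmonic functions turns \eqref{osc} into
$|\nabla u(z)|\le C\ell(z)/{\rm Im}\,z$ for ${\rm Im}\,z\ge1$. For real $a$ and
$0<t<1$, the bound $|\xi|\le1$ gives
$|\nabla u(a+it)-\nabla u(a+i)|\le C\log(2/t)$. The harmonic conjugate
$\int\arg(z-t)\xi(t)\,dt$ of $u$ in the upper half plane has the boundary value
$-\pi h_x$ at $x+1/2$. For $x\ne0$, integrate its gradient from $1/2$ up to
height $|x|$, across, and down to $x+1/2$. We obtain the local law
\begin{equation}\label{local}
\liminf_{L\to\infty}\Prob\big(|h_x-h_0|\le C\log^2(r+|x|)\ \text{for all }x\big)
\ge1-C/r^2 .
\end{equation}
Since the choice of origin was arbitrary, this implies \eqref{tight}.

\emph{Step 4: the conditional laws.}
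Sum by parts twice in \eqref{logw}, using
$2\log r-\log(r-1)-\log(r+1)=-\log(1-r^{-2})$ and
$2\xi_x\xi_{x+1}=(h_{x+1}-h_{x-1})^2-\xi_x^2-\xi_{x+1}^2$. Note also that
$\xi_x^2=(1-2\rho_x)\eta_x+\rho_x^2$. Up to a constant, \eqref{logw} becomes
\[
-\frac12\sum_{x<y}J(y-x)(h_x-h_y)^2+\sum_x\big(\Phi(x)+c_x\big)\eta_x ,
\]
where $c_x$ is a fixed affine function of $\rho_{x-1},\rho_x,\rho_{x+1}$. At a
bounded distance from $x_L$ we have $\rho_x\to\rho$, and $\Phi(x)+c_x$ tends to a
limit independent of $x$. A change of $n$ in a finite set conserves the number of
particles, so it changes the last sum by $o(1)$. All hypotheses of Lemma
\ref{Llim} are therefore satisfied.
\end{proof}

In \eqref{hex}, $\varrho(1/2)$ takes every value in $(0,1)$ as $\nu$ varies.
Proposition \ref{Pbulk} thus gives a Gibbs state for all $\beta$, $\lambda$ and
$\rho$, which completes the proof of Theorem \ref{T2}. If
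$\beta\le2q(\rho)^2$, alternative (F) holds. All limit points in Proposition
\ref{Pbulk} then equal the unique Gibbs state $\mu_{\beta,\lambda,\rho}$, and
Theorem \ref{T1} follows.

Universality allows the limit to be computed from any one solvable weight. In
particular $\mu_{2,0,\rho}$ is the discrete sine process \cite{Jo,BKMM}, and the
correlation functions of $\mu_{1,0,\rho}$ are the bulk limits of the normalized
quaternion determinants of \cite{NF}.

The conclusion of Theorem \ref{T1} holds throughout phase (F), wherever that
phase ends. In phase (C), Proposition \ref{Pbulk} shows that every limit point is
a mixture of crystals of period $q$, but we have not determined the mixture. Nor
have we proved that the gas with $\lambda=0$ is in phase (C) for every
$\beta>2q^2$. These two questions remain for future work.

\begin{thebibliography}{99}
\bibitem{Fi} M.E. Fisher, J. Stat. Phys. {\bf 34} (1984) 667.
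\bibitem{NF} T. Nagao and P.J. Forrester, Nucl. Phys. B {\bf 620} (2002) 551.
\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, Duke Math. J. {\bf 163} (2014) 1127.
\bibitem{DHLM} D. Dereudre, A. Hardy, T. Lebl\'e and M. Ma\"{\i}da, Comm. Pure Appl. Math. {\bf 74} (2021) 172.
\bibitem{EHL} M. Erbar, M. Huesmann and T. Lebl\'e, Comm. Pure Appl. Math. {\bf 74} (2021) 615.
\bibitem{Jo} K. Johansson, Probab. Theory Relat. Fields {\bf 123} (2002) 225.
\bibitem{BKMM} J. Baik, T. Kriecherbauer, K.T.-R. McLaughlin and P.D. Miller, {\it Discrete Orthogonal Polynomials} (Princeton University Press, 2007).
\bibitem{Ga} M. Gaudin, J. Physique {\bf 34} (1973) 511.
\bibitem{BS} A. Borodin and E. Strahov, Commun. Math. Phys. {\bf 286} (2009) 933.
\bibitem{BGG} A. Borodin, V. Gorin and A. Guionnet, Publ. Math. IH\'ES {\bf 125} (2017) 1.
\bibitem{GH} A. Guionnet and J. Huang, Comm. Pure Appl. Math. {\bf 72} (2019) 1875.
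\bibitem{BoGG} G. Borot, V. Gorin and A. Guionnet, arXiv:2601.16377.
\bibitem{St} J.P. Straley, Phys. Rev. B {\bf 49} (1994) 5806.
\bibitem{NS} O. Narayan and B.S. Shastry, arXiv:cond-mat/9812067.
\bibitem{SMP} J.-M. St\'ephan, G. Misguich and V. Pasquier, Phys. Rev. B {\bf 84} (2011) 195128.
\bibitem{FZ} J. Fr\"ohlich and B. Zegarlinski, J. Stat. Phys. {\bf 63} (1991) 455.
\bibitem{Gar} C. Garban, arXiv:2312.04536.
\bibitem{DS} P.D. Dragnev and E.B. Saff, J. Anal. Math. {\bf 72} (1997) 223.
\bibitem{CLP} H. Cohn, M. Larsen and J. Propp, New York J. Math. {\bf 4} (1998) 137.
\bibitem{Sh} S. Sheffield, {\it Random Surfaces}, Ast\'erisque {\bf 304} (2005).
\bibitem{AKN} M. Aizenman, H. Kesten and C.M. Newman, Commun. Math. Phys. {\bf 111} (1987) 505.
\bibitem{AD} S. Aubry and P.Y. Le Daeron, Physica D {\bf 8} (1983) 381.
\bibitem{BLP} J. Bricmont, J.L. Lebowitz and C.-E. Pfister, J. Stat. Phys. {\bf 21} (1979) 573.
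\bibitem{Th} D.J. Thouless, Phys. Rev. {\bf 187} (1969) 732.
\bibitem{AN} M. Aizenman and C.M. Newman, Commun. Math.Phys. {\bf 107} (1986) 611.
\bibitem{Pr} C. Preston, {\it Random Fields}, Lecture Notes in Math. {\bf 534} (Springer, 1976).
\bibitem{ES} R.G. Edwards and A.D. Sokal, Phys. Rev. D {\bf 38} (1988) 2009.
\bibitem{AGL} M. Aizenman, S. Goldstein and J.L. Lebowitz, J. Stat. Phys. {\bf 103} (2001) 601.
\bibitem{FS} J. Fr\"ohlich and T. Spencer, Commun. Math. Phys. {\bf 84} (1982) 87.
\bibitem{IN} J.Z. Imbrie and C.M. Newman, Commun. Math. Phys. {\bf 118} (1988) 303.
\bibitem{LO} P. Lammers and S. Ott, Probab. Theory Relat. Fields {\bf 188} (2024) 63.
\end{thebibliography}

\end{document}
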